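\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\qu}{\mathrm{q}}
\newcommand{\cl}{\mathrm{c}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\erf}{erf}

\begin{document}

\title[The Break Time of Quantum Trajectories]{The Break Time of Quantum Trajectories:\\
Sufficient Coordinates, Feedback Tests and the Classical Limit}
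\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The position record of a continually observed quantum particle in a Gaussian state and a quadratic potential has the same law as the record of a noisy classical particle. We determine how long this agreement lasts in an anharmonic potential, when the observer may steer the particle by any bounded feedback force. We assume a smooth potential with bounded derivatives of all orders $\geq2$, a Gaussian initial state of width $\sqrt\hbar$, and observation of all coordinates with any positive efficiency, the error noise and the force noise both being of order $\sqrt\hbar$. As $\hbar\to0$ with $\hbar T\to\tau$, the largest total variation distance that feedback can produce between the two records on $[0,T]$ converges to $\erf\sqrt{\tau I_*/8}$. The rate $I_*$ is the value of a finite-dimensional control problem not containing $\hbar$, and it is positive exactly when the potential is not quadratic. For a particle held at a point the corresponding rate is found in closed form. The proof constructs finite-dimensional filters which reproduce the record and the posterior state to any order in $\hbar$, for times up to any power of $1/\hbar$, uniformly over the feedback.
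\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Mechanical oscillators can now be monitored and steered at the level of their quantum noise \cite{Rossi,Magrini}. The theory behind such experiments is the quantum filtering and feedback control presented in Belavkin's account of eventum mechanics \cite{Bel07}. It is explicit for linear Gaussian systems, where the posterior mean and covariance are sufficient coordinates \cite{BeS92,Bel07}. In that case, however, the record is exactly that of a classical system with suitable noises \cite{DoJ99}. The paper \cite{Bel07} ends by comparing the linear problem with its classical limit. This leaves two questions for nonlinear systems. For how long can an observer with feedback treat the quantum system as a classical one? And do finitely many coordinates still suffice after that time?

Bhattacharya, Habib and Jacobs \cite{BHJ} argued that the posterior state of an observed particle stays nearly Gaussian, and noted that the quantum and classical filters first differ in the third cumulants. Tsang \cite{Tsang} expressed the likelihood ratio of two models through their filters. Ralph et al.\ \cite{Ralph} studied numerically the resulting test of quantum against classical mechanics. Error bounds for extended Kalman filters were proved by Picard \cite{Picard} in the classical case and by Emzir, Woolley and Petersen \cite{EWP} in the quantum case. For the \emph{averaged} state, Hern\'andez, Ranard and Riedel \cite{HRR} proved that the Lindblad and Fokker--Planck evolutions agree within $O(t\sqrt\hbar)$ at fixed coupling. Related estimates are in \cite{GZ,Li}, and Smith \cite{Smith} extended them to noise acting on the momentum only. These results concern a single time and do not control the law of a record with feedback.

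In this paper we answer both questions for a particle whose position is observed. The break time of the record is of order $1/\hbar$ for every non-quadratic potential in our class, and we find the exact limiting performance of the best adaptive experiment. Section 2 collects the facts about linear filtering that we need. Section 3 constructs approximate sufficient coordinates of every order. Section 4 solves the discrimination problem, and Section 5 computes the rate for a trapped particle.

The coordinates we use are the quasi-moments of Kuznetsov, Stratonovich and Tikhonov \cite{KST}, which were applied to classical filtering by Fisher \cite{Fisher}. Estimating an approximate solution by its residual follows Hagedorn's treatment of wave packets \cite{Hag}, and \cite{HRR} for open systems. The additional point here is that observation damps all the quasi-moments, whatever the feedback does, so that the residual does not grow with time. We begin with the model and an example.

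\subsection{Model: the observed anharmonic particle}

Consider a particle of unit mass in $\R^d$. We assume throughout that
\begin{equation}\label{eq V}
V\in C^\infty(\R^d;\R),\qquad \sup|\partial^\beta V|<\infty\quad\text{for all }|\beta|\geq2 .
\end{equation}
Nothing is assumed about the classical motion, which may be chaotic or unbounded. Fix $a,b>0$ with
\[
\eta:=a/(4b)\leq1 .
\]
This is the error-perturbation inequality of \cite{Bel07}, and $\eta$ is the efficiency of the observation. A \emph{feedback law} on $[0,T]$ is a bounded, progressively measurable, $\R^d$-valued functional $u$ of the record $Y$. Its bound is arbitrary and may depend on $\hbar$ and $T$.

The quantum model is the linear Belavkin equation
\begin{equation}\label{eq quantum}
\begin{split}
\dd\rho={}&-\frac{\ii}{\hbar}\Big[\frac{|p|^2}{2}+V(q)-u\cdot q,\rho\Big]\dd t
-\frac{b}{2\hbar}\sum_j[q_j,[q_j,\rho]]\,\dd t\\
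&+\frac12\sqrt{\frac a\hbar}\sum_j(q_j\rho+\rho q_j)\,\dd Y_j .
\end{split}
\end{equation}
The law $\PP^\qu_u$ of its record on $[0,T]$ has density $\operatorname{tr}\rho_T$ with respect to Wiener measure. The classical model is
\begin{equation}\label{eq classical}
\begin{gathered}
\dd q=p\,\dd t,\qquad \dd p=(u-\nabla V(q))\,\dd t+\sqrt{\hbar b}\,\dd W^f,\\
\dd Y=\sqrt{a/\hbar}\;q\,\dd t+\dd W^e,
\end{gathered}
\end{equation}
with independent Wiener processes $W^f,W^e$. The law of its record is $\PP^\cl_u$. The quantum particle starts in a Gaussian state with a fixed mean and covariance $\hbar\bS_0$, where $\bS_0$ is fixed. The classical particle starts with the Wigner function of this state as its distribution.

We study the quantity
\[
D_\hbar(T)=\sup_u\|\PP^\qu_u-\PP^\cl_u\|_{\mathrm{TV}},\qquad
\|\PP-\PP'\|_{\mathrm{TV}}=\sup_\Delta|\PP(\Delta)-\PP'(\Delta)| .
\]
With equal priors, $(1-D_\hbar(T))/2$ is the infimum of the error probability in deciding between the two models. Theorem \ref{th break} states that
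\[
D_\hbar(T)\longrightarrow\erf\sqrt{\tau I_*/8}\qquad\text{as }\hbar\to0,\ \hbar T\to\tau<\infty,
\]
where $I_*$ is defined by the control problem of Section \ref{sec limit}. By Theorem \ref{th trap}, $I_*$ lies between two positive multiples of $\sup|\nabla^3V|^2$.

\subsection{Feedback test example}

Let $d=1$ and let $x$ be a point with $V''(x)=0$. Hold the particle near $x$ by the force
\[
u=V'(\hat q)-(\hat q-x)-2\hat p ,
\]
where $\hat q,\hat p$ are the extended Kalman estimates. To keep the force bounded, switch it off in the unlikely event of a very large excursion. The distance between the two records of length $\tau/\hbar$ then tends to $\erf\sqrt{\tau I(x)/8}$, where
\begin{equation}\label{eq example}
I(x)=\frac{\sqrt\eta\;V'''(x)^2}{640\,b^2}.
\end{equation}
Thus a detector of any positive efficiency reveals the quantum dynamics if $V'''(x)\neq0$. At fixed force noise, the time it needs is proportional to $\eta^{-1/2}$.

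\section{Quantum and Classical Dynamics with Trajectories}

Let $0<\hbar\leq1$ and $\eps=\sqrt\hbar$. From now on $q$, $p$ and $u$ are measured in units of $\eps$, and the potential becomes $V_\eps(q)=\eps^{-2}V(\eps q)$. The letter $x$ is kept for positions in the original units. We put $\kappa=\sup\|\nabla^2V\|$, write $\E_0$ for expectation under the Wiener measure of $Y$, and write $\|\cdot\|_n$ for the $L^n$ norm of a random variable.

Positive constants $C,c$ may change from line to line. Unless stated otherwise they depend only on $d,a,b,\bS_0$, the bounds \eqref{eq V}, and the degrees and exponents under discussion. In particular they do not depend on $\hbar$, on time or on the feedback.

\subsection{Linear filtering equations}

Both models are described by an equation for a real function $w$ of $z=(q,p)$:
\begin{equation}\label{eq Zakai}
\dd w=\Big(-p\cdot\nabla_q-u\cdot\nabla_p+\Theta[V_\eps]+\frac b2\Delta_p\Big)w\,\dd t+\sqrt a\,w\,q\cdot\dd Y .
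\end{equation}
In the quantum case $w$ is the Wigner function of $\rho$. In the classical case it is the unnormalized conditional density. Only the action of the potential differs:
\[
\Theta^\qu[U]=-\ii\Big(U\big(q+\tfrac\ii2\nabla_p\big)-U\big(q-\tfrac\ii2\nabla_p\big)\Big),\qquad
\Theta^\cl[U]=\nabla U(q)\cdot\nabla_p .
\]
For a polynomial $U$ of degree at most three,
\begin{equation}\label{eq Moyal}
\Theta^\qu[U]-\Theta^\cl[U]=-\tfrac1{24}\nabla^3U[\nabla_p^3],
\end{equation}
where $\nabla^rU[v^r]$ denotes the $r$-th derivative evaluated on $r$ copies of $v$. We omit the labels $\qu,\cl$ in statements valid for both models.

Let $\|w\|_\star$ be the trace norm of the corresponding operator in the quantum case, and the $L^1$ norm in the classical case. Each of these norms is translation invariant, dominates $|\int w|$, and is continuous on the Schwartz space. The following lemma is proved in the Appendix.

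\begin{lemma}\label{lem contraction}
Fix a feedback law and let $Y$ be a Wiener process.

\emph{(i)} Equation \eqref{eq Zakai} has a continuous adapted Schwartz-valued solution with the given Gaussian initial value. It is an unnormalized state, and $\|w_t\|_\star=\int w_t$ is a martingale, the density of $\PP_u$.

\emph{(ii)} Let a continuous adapted real Schwartz-valued process $\delta$, with $\delta_0=0$, satisfy \eqref{eq Zakai} with an additional drift $r_t\,\dd t$ up to a stopping time $\theta\leq T$. Suppose that $\|r_t\|_\star$ is dominated by a continuous adapted process. Then
\[
\E_0\|\delta_\theta\|_\star\leq\E_0\int_0^\theta\|r_t\|_\star\,\dd t .
\]
\end{lemma}

In particular the solution is unique. If $V$ is a polynomial of degree at most two, which we simply call quadratic, the two equations coincide and $D_\hbar(T)=0$.

\subsection{Kalman stability and microduality}

For a measurable path $x_t\in\R^d$ put
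\[
\bA_t=\begin{pmatrix}0&\mathbf I\\-\nabla^2V(x_t)&0\end{pmatrix},\quad
\bB=(\mathbf I\;\;0),\quad \bC=\begin{pmatrix}0\\ \mathbf I\end{pmatrix},\quad
\bJ=\begin{pmatrix}0&\mathbf I\\-\mathbf I&0\end{pmatrix}.
\]
Let $\bS_t$ solve the Riccati equation
\begin{equation}\label{eq Riccati}
\dot\bS=\bA\bS+\bS\bA\tp+b\,\bC\bC\tp-a\,\bS\bB\tp\bB\bS
\end{equation}
with initial value $\bS_0>0$. Let $\bM(t,s)$ be the propagator of $\bF_t=\bA_t-a\bS_t\bB\tp\bB$. The next lemma is a case of Kalman--Bucy stability \cite{KaB61,BDM}. We prove it because uniformity in the path is essential.

\begin{lemma}\label{lem Riccati}
For every path and all $t\geq s\geq0$,
\[
c\,\mathbf I\leq\bS_t\leq C\,\mathbf I,\qquad\|\bM(t,s)\|\leq C\ee^{-c(t-s)} .
\]
The constants depend only on $d,a,b,\kappa,\bS_0$.
\end{lemma}

\begin{proof}
Since $\dot\bS\geq\bF\bS+\bS\bF\tp$, the solution stays positive definite. Put $k=\sqrt{2\kappa+1}$ and $\bK=(2k\mathbf I\;\;2k^2\mathbf I)\tp$. Completing the square gives
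\[
\dot\bS\leq(\bA-\bK\bB)\bS+\bS(\bA-\bK\bB)\tp+b\,\bC\bC\tp+a^{-1}\bK\bK\tp .
\]
In the coordinates $(q,p/k-q)$ the matrix $\bA-\bK\bB$ is the sum of $-k\mathbf I$, an antisymmetric matrix, and a matrix of norm at most $\kappa/k\leq k/2$. This proves the upper bound.

Because $\bJ\bA\tp\bJ\tp=-\bA$, the matrix $\bJ\bS^{-1}\bJ\tp$ solves \eqref{eq Riccati} with $a$ and $b$ exchanged. This is a form of the microduality of \cite{Bel07}. It turns the upper bound into the lower bound.

If $\dot z=\bF z$, then $\frac{\dd}{\dd t}(z\cdot\bS^{-1}z)\leq-a|\bB z|^2$. Now $\bF$ differs from the matrix of free motion by a bounded matrix times $\bB$. Writing $z_t=(q,p)$, we therefore have
\[
|\bB z_r-q-(r-t)p|\leq C\int_t^{t+1}|\bB z|,\qquad t\leq r\leq t+1 .
\]
Hence $|z_t|^2\leq C\int_t^{t+1}|\bB z|^2$, and $z\cdot\bS^{-1}z$ loses a fixed fraction of its value in each unit of time.
\end{proof}

We shall work with real polynomials $h$ of the variable $\lambda=(\xi,\zeta)$ dual to $(q,p)$. Let $[h]_j$ be the homogeneous part of degree $j$, and let $|h|$ be the Euclidean norm of the coefficients. Put
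\[
h^\flat=\nabla_\xi h\big|_{\lambda=0}\in\R^d,\qquad \mathcal F_th=\lambda\cdot\bF_t\nabla h .
\]
The propagator of $\mathcal F_t$ is $h(\lambda)\mapsto h(\bM(t,s)\tp\lambda)$. It is exponentially stable in each degree $j\geq1$.

\begin{lemma}\label{lem stable}
Let $W$ be a Wiener process of some filtration, and let $x,\alpha,\beta$ be progressively measurable. Let $X$, homogeneous of degree $j\geq1$, satisfy $\dd X=(\mathcal FX+\alpha)\dd t+\beta\cdot\dd W$. Then for $n\geq2$ and $t\geq s$,
\[
\Big\|\sup_{s\vee(t-1)\leq r\leq t}|X_r|\Big\|_n\leq C\ee^{-c(t-s)}\|X_s\|_n
+C\sup_{s\leq r\leq t}\ee^{-c(t-r)}\big(\|\alpha_r\|_n+\|\beta_r\|_n\big).
\]
The constants depend on $V$ only through $\kappa$.
\end{lemma}

\begin{proof}
Choose $L$ so that the propagator $\Phi$ of $\mathcal F$ in degree $j$ satisfies $\|\Phi(s+L,s)\|\leq\frac12$ for every path. On $[s,s+L]$ both $\Phi(\cdot,s)$ and its inverse are adapted and bounded by a constant, and
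\[
X_t=\Phi(t,s)\Big(X_s+\int_s^t\Phi(r,s)^{-1}(\alpha_r\dd r+\beta_r\cdot\dd W_r)\Big).
\]
Apply the Burkholder inequality on successive intervals of length $L$, and sum the resulting geometric series with $\ee^{cL}<2$.
\end{proof}

\section{Sufficient Coordinates to All Orders}

\subsection{The quasi-moment filter}

Fix a feedback law. The extended Kalman estimate $m=(\hat q,\hat p)$ starts at the initial mean and satisfies
\begin{equation}\label{eq Kalman}
\dd m=f\,\dd t+\sqrt a\,\bS\bB\tp(\dd Y-\sqrt a\,\hat q\,\dd t),\qquad f=(\hat p,\;u-\nabla V_\eps(\hat q)).
\end{equation}
Here $\bS$ solves \eqref{eq Riccati} with $x_t=\eps\hat q_t$. The coefficients are locally Lipschitz, $\bS$ is bounded and $f$ has linear growth. Hence there is a global strong solution, and it is the same for both models.

Let $\gamma$ be the Gaussian density with mean $m$ and covariance $\bS$. We approximate the posterior state by $\hat w=h(-\nabla)\gamma$, where $h$ is a polynomial with constant term $1$. Equivalently,
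\[
\int\ee^{\lambda\cdot z}\hat w(z)\,\dd z=\ee^{\lambda\cdot m+\frac12\lambda\cdot\bS\lambda}h(\lambda).
\]
Multiplication of $\hat w$ by $q-\hat q$ acts on $h$ as $\nabla_\xi+\bB\bS\lambda$, and $\nabla_p$ acts as multiplication by $-\zeta$.

Fix $N\geq3$. Let $\Theta_N$ be the action on $h$ of $\Theta[U_N]$, where
\[
U_N(q)=\sum_{r=3}^N\frac{\eps^{r-2}}{r!}\nabla^rV(x_t)[(q-\hat q)^r] .
\]
Let $\Pi_N$ discard the terms of degree above $N$. Starting from $h=1$, solve
\begin{equation}\label{eq h}
\begin{split}
\dd h&=(\mathcal Fh+\Pi_N\Theta_Nh)\,\dd t+\sqrt a\,(\nabla_\xi h-h\,h^\flat)\cdot\dd\hat W,\\
\dd\hat W&=\dd Y-\sqrt a\,(\hat q+h^\flat)\,\dd t .
\end{split}
\end{equation}
Every term of $\Theta_Nh$ contains a factor $\zeta$, so the constant term of $h$ remains $1$. Put
\[
\mu=\eps^{1/4}=\hbar^{1/8},\qquad
\vartheta=\inf\{t:\ |[h_t]_j|\geq\mu^j\text{ for some }j\geq1\}.
\]
From time $\vartheta$ on we set $h=1$.

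The term of order $r$ in $\Theta_N$ raises degrees by at most $r$, and carries the factor $\eps^{r-2}\leq\mu^{r+1}$. Hence, before $\vartheta$ and for every $j\geq1$,
\begin{equation}\label{eq gain}
|[\Theta_Nh]_j|+|[\nabla_\xi h-h\,h^\flat]_j|\leq C\mu^{j+1}.
\end{equation}

Define the positive local martingale $\ell$ by
\[
\dd\ell=\sqrt a\,\ell\,(\hat q+h^\flat)\cdot\dd Y,\qquad\ell_0=1 .
\]
It is a martingale. Indeed, stop it when $|m|$ reaches $R$ and change the measure. Up to that time $m$ then has a drift of linear growth and a bounded diffusion coefficient. So the new probability of reaching $R$ before $T$ tends to zero as $R\to\infty$, which gives $\E_0\ell_T=1$.

Let $\hat\PP_u$ be the law with density $\ell_T$. Under this law $\hat W$ is a Wiener process.

\begin{lemma}\label{lem exit}
Consider a law of the record, equivalent to Wiener measure, under which $\hat W$ is a Wiener process plus a drift of size at most $2\sqrt a\,\mu$. Then for $n\geq2$, $j\geq1$ and $t\leq T$,
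\[
\big\|[h_t]_j1_{t<\vartheta}\big\|_n\leq C\mu^{j+1},\qquad \Pr(\vartheta\leq T)\leq C(1+T)\mu^n .
\]
\end{lemma}

\begin{proof}
By \eqref{eq gain}, up to $\vartheta$ the process $\mu^{-j}[h]_j$ solves the equation of Lemma \ref{lem stable}, with zero initial value and $|\alpha|+|\beta|\leq C\mu$. Continue it after $\vartheta$ with $\alpha=\beta=0$. Its supremum over each unit interval has $L^n$ norm at most $C\mu$. This gives the first bound. The second follows from Markov's inequality, summed over the intervals and over $j$.
\end{proof}

\subsection{Reduction of quantum filtering and control}

\begin{theorem}\label{th filter}
Assume \eqref{eq V} and the Gaussian initial state. In both models, for every $N\geq3$, $T>0$, $\hbar\leq1$ and every feedback law,
\[
\E_0\|w_T-\ell_T\hat w_T\|_\star\leq C_N(1+T)\,\hbar^{(N+2)/8}.
\]
The same bound holds for $\|\PP_u-\hat\PP_u\|_{\mathrm{TV}}$, and for the $\PP_u$-expectation of $\|\varsigma_T-\hat w_T\|_\star$, where $\varsigma_T=w_T/\int w_T$ is the posterior state.
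\end{theorem}

\begin{proof}
First replace $V_\eps$ at time $t$ by its quadratic Taylor polynomial at $\hat q_t$. For the Laplace transform $Z(\lambda)$, equation \eqref{eq Zakai} becomes
\[
\dd Z=\Big(\lambda\cdot\bA(\nabla-m)+\lambda\cdot f+\frac b2|\zeta|^2\Big)Z\,\dd t+\sqrt a\,\nabla_\xi Z\cdot\dd Y .
\]
Let $\dd\ell^0=\sqrt a\,\ell^0\hat q\cdot\dd Y$ with $\ell^0_0=1$. The function $\Gamma=\ell^0\exp(\lambda\cdot m+\frac12\lambda\cdot\bS\lambda)$ is a solution: the linear and quadratic terms of the equation for $\log\Gamma$ are \eqref{eq Kalman} and \eqref{eq Riccati}. By the It\^o product rule, $\Gamma H$ solves the equation with an additional drift $\Gamma G\,\dd t$ if
\[
\dd H=(\mathcal FH+G)\,\dd t+\sqrt a\,\nabla_\xi H\cdot(\dd Y-\sqrt a\,\hat q\,\dd t).
\]
By \eqref{eq h}, the polynomial $H=(\ell/\ell^0)h$ satisfies this up to $\vartheta$, with $G=\Pi_N\Theta_NH$.

It follows that $\ell\hat w$ solves the full equation \eqref{eq Zakai} up to $\vartheta$, with the additional drift $-\ell(r^1+r^2)\dd t$, where
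\[
r^1=\big((1-\Pi_N)\Theta_Nh\big)(-\nabla)\gamma,\qquad r^2=\Theta[R_N]\hat w .
\]
Here $R_N$ is the remainder of $V_\eps$ after its Taylor polynomial of degree $N$ at $\hat q$.

By Lemma \ref{lem Riccati}, the centred Gaussians $\gamma(m+\cdot)$ form a bounded subset of the Schwartz space. Thus \eqref{eq gain} gives $\|r^1\|_\star\leq C\mu^{N+2}$. Next,
\[
|R_N|+|\nabla R_N|\leq C\eps^{N-1}(1+|q-\hat q|^2)^N .
\]
In the classical case this bounds $r^2$ directly. In the quantum case $r^2$ represents $-\ii[R_N,\hat\rho]$, where $\hat\rho$ has Wigner function $\hat w$, and $(1+|q-\hat q|^2)^N\hat\rho$ is bounded in trace norm. In both cases $\|r^2\|_\star\leq C\eps^{N-1}\leq C\mu^{N+2}$.

Put $\theta=T\wedge\vartheta$, and take $\hat w_\theta$ before the reset. Since $\E_0\ell_t=1$, Lemma \ref{lem contraction} gives
\[
\E_0\|w_\theta-\ell_\theta\hat w_\theta\|_\star\leq CT\mu^{N+2}.
\]
It remains to treat the event $\Delta=\{\vartheta\leq T\}$. By optional stopping and the last estimate,
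\[
\E_0\big[\|w_T\|_\star1_\Delta\big]=\E_0\Big[1_\Delta\int w_\theta\Big]\leq\hat\PP_u(\Delta)+CT\mu^{N+2}.
\]
Also $\E_0[\|\ell_T\hat w_T\|_\star1_\Delta]\leq C\hat\PP_u(\Delta)$. Lemma \ref{lem exit} with $n=N+2$ now proves the first assertion. The other two follow because $\int\hat w=1$ and $\|\hat w\|_\star\leq C$.
\end{proof}

The operator represented by $\hat w$ need not be positive, but $\hat\PP_u$ is a true probability. Under it, $(m,\bS,h)$ is a controlled diffusion, with $h$ reset at $\vartheta$. This process is known to the observer, and its dimension depends only on $d$ and $N$.

\begin{corollary}
Let $\check c(u)$ be a measurable family of self-adjoint operators and $\check s$ a self-adjoint operator, all of norm at most one. For every feedback law, the expectation of the cost
\[
\frac1T\int_0^T\langle\varsigma_t,\check c(u_t)\rangle\,\dd t+\langle\varsigma_T,\check s\rangle
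\]
changes by at most $C_N(1+T)\hbar^{(N+2)/8}$ when $(\PP^\qu_u,\varsigma)$ is replaced by $(\hat\PP^\qu_u,\hat w)$. The same is true of its infimum over the feedback laws.
\end{corollary}

\begin{proof}
The expectations at time $t$ are $\E_0\langle w_t,\check c(u_t)\rangle$ and $\E_0\langle\ell_t\hat w_t,\check c(u_t)\rangle$, and similarly for $\check s$. Apply Theorem \ref{th filter}.
\end{proof}

\section{Optimal Feedback Discrimination}

\subsection{The limiting control problem}\label{sec limit}

By a \emph{control} we mean a progressively measurable process $x_t\in\R^d$ on any filtered probability space with a Wiener process $W$. It drives the Riccati equation \eqref{eq Riccati} and a cubic polynomial $g$ without constant term:
\begin{equation}\label{eq g}
\dd g=\Big(\mathcal Fg+\frac1{24}\nabla^3V(x_t)[\zeta^3]\Big)\dd t+\sqrt a\,(\nabla_\xi g-g^\flat)\cdot\dd W,\qquad g_0=0 .
\end{equation}
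Define
\begin{equation}\label{eq Istar}
\mathcal I_T(x)=a\int_0^T|g_t^\flat|^2\dd t,\qquad \mathsf S_T=\sup_x\E\,\mathcal I_T(x),\qquad I_*=\lim_{T\to\infty}\frac{\mathsf S_T}T .
\end{equation}
This problem does not contain $\hbar$.

Call a control \emph{regular} if it has two properties. Its paths are $C^2$, with $x,\dot x,\ddot x$ bounded by a constant. And on each interval of some uniform time grid, its path is a Borel function of $W$ up to the left end of that interval.

Equation \eqref{eq g} is triangular, since $\nabla_\xi$ lowers the degree. Applying Lemma \ref{lem stable} in degrees $3,2,1$ gives
\begin{equation}\label{eq gbound}
\|g_t\|_n\leq C\sup|\nabla^3V| ,
\end{equation}
where $C$ depends on $V$ only through $\kappa$.

We also need to compare two solutions $(\bS,g)$ and $(\bS',g')$, driven by the same $W$ and by controls $x,x'$. Suppose that both obey Lemma \ref{lem Riccati} and \eqref{eq gbound} from time $s$ on. The difference $\mathbf E=\bS-\bS'$ satisfies
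\[
\dot{\mathbf E}=\bF\mathbf E+\mathbf E(\bF')\tp+(\bA-\bA')\bS'+\bS(\bA-\bA')\tp .
\]
Hence $\|\mathbf E_t\|\leq C\ee^{-c(t-s)}+C\int_s^t\ee^{-c(t-r)}|x_r-x_r'|\,\dd r$. The difference $g-g'$ solves the triangular equation with source
\[
(\mathcal F-\mathcal F')g'+\tfrac1{24}\big(\nabla^3V(x)-\nabla^3V(x')\big)[\zeta^3].
\]
Lemma \ref{lem stable} and H\"older's inequality therefore give
\begin{equation}\label{eq compare}
\|g_t-g_t'\|_2\leq C\ee^{-c(t-s)}+C\sup_{s\leq r\leq t}\ee^{-c(t-r)}\|x_r-x_r'\|_4 .
\end{equation}

\begin{lemma}\label{lem ergodic}
The limit $I_*$ exists, is finite and does not depend on $\bS_0$. Moreover:

\emph{(i)} $\sup_x\E\big(\mathcal I_T(x)/T-I_*\big)_+\to0$ as $T\to\infty$.

\emph{(ii)} For each $\delta>0$ there is a regular control with $\limsup_{T}\E|\mathcal I_T(x)/T-I_*|\leq\delta$.
\end{lemma}

\begin{proof}
Let $1\leq L\leq T$, and let $(\mathfrak A_t)$ be the filtration. On each complete block $[iL,(i+1)L]\subset[0,T]$, restart the system from $(\bS_0,0)$, keeping the same $x$ and $W$. Let $Z_i$ be the integral of $a|g^\flat|^2$ over the block for the restarted system.

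By \eqref{eq gbound} and \eqref{eq compare}, each restart changes this integral by at most $C$ in $L^1$. The incomplete last block contributes at most $CL$. The variables $Z_i-\E[Z_i|\mathfrak A_{iL}]$ are orthogonal, with variances at most $CL^2$. Therefore
\begin{equation}\label{eq blocks}
\E\Big|\mathcal I_T(x)-\sum_i\E[Z_i|\mathfrak A_{iL}]\Big|\leq C\big(T/L+\sqrt{TL}\big).
\end{equation}
Conditioning on an event of $\mathfrak A_{iL}$ and shifting time produces another control. So $\E[Z_i|\mathfrak A_{iL}]\leq\mathsf S_L$, and
\[
\E\big(\mathcal I_T(x)/T-\mathsf S_L/L\big)_+\leq C\big(1/L+\sqrt{L/T}\big).
\]
In particular $\limsup_T\mathsf S_T/T\leq(\mathsf S_L+C)/L$ for every $L$. This proves the existence of the limit and (i). Finiteness follows from \eqref{eq gbound}, and independence of $\bS_0$ from \eqref{eq compare}.

For (ii), fix $L$. A control enters only through the bounded coefficients $\nabla^2V(x_t)$ and $\nabla^3V(x_t)$. By Gronwall's inequality, $\E\,\mathcal I_L$ is continuous under convergence of these coefficients in measure on $[0,L]\times\Omega$. Choose a finite net in their range and approximate by adapted step processes. We obtain a control with finitely many values, constant on the intervals of a uniform grid, for which $\E\,\mathcal I_L>\mathsf S_L-1$.

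With this grid and these values fixed, we have a finite-horizon Markov decision problem with state $(\bS,g)$ and finitely many actions. Backward induction gives an optimal Borel Markov policy. We may thus assume that the control is a function of $W$. Smooth each jump over a short time after it occurs, and make the path vanish near $0$ and $L$. If these changes are short enough, the strict inequality is preserved.

Repeat this control on each block, using the increments of $W$ in that block. The result is regular, and $\E[Z_i|\mathfrak A_{iL}]$ is a constant in $[\mathsf S_L-1,\mathsf S_L]$. Now (ii) follows from \eqref{eq blocks} with $L$ large.
\end{proof}

\subsection{The likelihood ratio}

Take $N=7$ and run the quantum and classical filters on the same record. When $\hbar T$ is bounded, Theorem \ref{th filter} allows us to replace $\PP^\qu_u,\PP^\cl_u$ by $\hat\PP^\qu_u,\hat\PP^\cl_u$. The error is $O(\hbar^{1/8})$, uniformly in $u$.

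In the rest of this section all probabilities refer to $\hat\PP^\qu_u$, and $W=\hat W^\qu$. By the definition of $\ell$,
\[
\frac{\dd\hat\PP^\cl_u}{\dd\hat\PP^\qu_u}=\exp\Big(-M_T-\frac12\langle M\rangle_T\Big),\qquad
M_t=\sqrt a\int_0^t(h^\qu-h^\cl)^\flat\cdot\dd W .
\]

\begin{lemma}\label{lem bracket}
If $\hbar T\leq\tau$, then for every feedback law
\[
\E\big|\langle M\rangle_T-\hbar\,\mathcal I_T(\eps\hat q)\big|\leq C_\tau T\hbar^{3/2}.
\]
\end{lemma}

\begin{proof}
We have $\dd\hat W^\cl=\dd W+\sqrt a\,(h^\qu-h^\cl)^\flat\dd t$. So Lemma \ref{lem exit} applies to both filters. Put $\vartheta=\vartheta^\qu\wedge\vartheta^\cl$. Write $X=O(s)$ if $\|X_t1_{t<\vartheta}\|_n\leq C_ns$ for all $t\leq T$ and $n\geq2$. Each use of Lemma \ref{lem stable} below is made with the inputs cut off at $\vartheta$.

For both filters $[h]_j=O(\mu^{j+1})$, which is $O(\eps)$ for $j\geq3$. Also $\Theta_Nh=O(\eps)$. In degree two the noise coefficient is, up to the factor $\sqrt a$,
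\[
\nabla_\xi[h]_3-[h]_2h^\flat=O(\mu^4)+O(\mu^5)=O(\eps).
\]
The extra drift of the classical filter is at most $C\mu$ times its noise coefficient. Hence $[h]_2=O(\eps)$. In degree one the noise coefficient is $\nabla_\xi[h]_2-[h]_1h^\flat=O(\eps)$, so $[h]_1=O(\eps)$ as well.

We have shown that $h-1=O(\eps)$. Consequently
\[
\Pi_N\Theta_Nh=\Theta_31+O(\eps^2),\qquad h\,h^\flat=h^\flat+O(\eps^2),
\]
and the extra drift is $O(\eps^2)$. By \eqref{eq Moyal},
\[
\Theta_3^\qu1-\Theta_3^\cl1=\frac\eps{24}\nabla^3V(x_t)[\zeta^3].
\]
Let $g$ solve \eqref{eq g} with $x=\eps\hat q$. Then $X=h^\qu-h^\cl-\eps g$ starts at zero, has no constant term, and satisfies
\[
\dd X=\big(\mathcal FX+O(\eps^2)\big)\dd t+\big(\sqrt a\,(\nabla_\xi X-X^\flat)+O(\eps^2)\big)\cdot\dd W .
\]
Descending from degree $N$ to degree one gives $X=O(\eps^2)$.

With \eqref{eq gbound}, this bounds the contribution of the times before $\vartheta$ by $CT\eps^3$. The later times contribute at most $CT\Pr(\vartheta\leq T)^{1/2}$. By Lemma \ref{lem exit} with $n$ large, this is at most $C_\tau T\eps^3$.
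\end{proof}

Thus every feedback law yields a control, namely the estimated position. Conversely, every regular control can be realized by feedback.

\begin{lemma}\label{lem track}
For each regular control $x^*$ there are feedback laws such that $\langle M\rangle_T-\hbar\,\mathcal I_T(x^*)\to0$ in probability as $\hbar\to0$ with $\hbar T$ bounded.
\end{lemma}

\begin{proof}
Here constants may also depend on $x^*$ and on the initial mean. Evaluate $x^*$ on $W=\hat W^\qu$ and put
\begin{equation}\label{eq feedback}
u=\nabla V_\eps(\hat q)-\hat q-2\hat p+\eps^{-1}(\ddot x^*+2\dot x^*+x^*).
\end{equation}
Set $u=0$ from the first time that $y=m-\eps^{-1}(x^*,\dot x^*)$ satisfies $|y|\geq\eps^{-2}$. On each grid interval the path $x^*$ is known at the left end. The closed equations for $(m,\bS,h^\qu,W)$ are therefore locally Lipschitz and can be solved strongly, interval by interval. This defines a bounded feedback law.

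Until the force is switched off,
\[
\dd y=\begin{pmatrix}0&\mathbf I\\-\mathbf I&-2\mathbf I\end{pmatrix}y\,\dd t+\sqrt a\,\bS\bB\tp\big(\dd W+\sqrt a\,(h^\qu)^\flat\dd t\big).
\]
Continue $y$ by this equation afterwards. The matrix is stable, the inputs are bounded and $|y_0|\leq C/\eps$. So the supremum of $|y|$ on $[t,t+1]\cap[0,T]$ has $L^4$ norm at most $C(1+\eps^{-1}\ee^{-ct})$. The probability of switching off before $T$ is thus at most $C(1+T)\eps^4$, which tends to zero.

Outside this event, $\eps\hat q$ equals $x'=x^*+\eps\bB y$. By \eqref{eq gbound} and \eqref{eq compare}, $\E|\mathcal I_T(x')-\mathcal I_T(x^*)|\leq C(1+\eps T)$. Lemma \ref{lem bracket} completes the proof.
\end{proof}

\subsection{The break time}

\begin{theorem}\label{th break}
Let $V$ satisfy \eqref{eq V}, fix $0<a\leq4b$, and start the models \eqref{eq quantum} and \eqref{eq classical} in the Gaussian state with fixed mean and covariance $\hbar\bS_0$. Then
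\[
D_\hbar(T)\leq C\sqrt{\hbar(1+T)}\qquad\text{for all }T>0,\ \hbar\leq1 .
\]
If $\hbar\to0$ and $\hbar T\to\tau\in[0,\infty)$, then
\begin{equation}\label{eq main}
D_\hbar(T)\longrightarrow\erf\sqrt{\tau I_*/8},
\end{equation}
with $I_*$ given by \eqref{eq Istar}. If $I_*>0$, $\hbar\to0$ and $\hbar T\to\infty$, then $D_\hbar(T)\to1$.
\end{theorem}

\begin{proof}
For the first bound we may assume $\hbar T\leq1$. The relative entropy of $\hat\PP^\qu_u$ with respect to $\hat\PP^\cl_u$ is $\frac12\E\langle M\rangle_T$. By Lemma \ref{lem bracket} and \eqref{eq gbound} this is at most $C\hbar T$. Pinsker's inequality and Theorem \ref{th filter} give the bound. This also settles the case $\tau=0$.

Let $\tau>0$. By the Dambis--Dubins--Schwarz theorem \cite[Ch.~V]{RY}, $M_t=\beta(\langle M\rangle_t)$ on an extension of the probability space. Here $\beta$ is a Brownian motion of a filtration in which $\langle M\rangle_T$ is a stopping time. Hence
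\begin{equation}\label{eq TV}
\|\hat\PP^\qu_u-\hat\PP^\cl_u\|_{\mathrm{TV}}=\E\,\Psi(\langle M\rangle_T),\qquad
\Psi(v)=\big(1-\ee^{-\beta(v)-v/2}\big)_+ .
\end{equation}
The process $\Psi$ is a continuous submartingale with values in $[0,1]$. A Gaussian integration gives $\E\Psi(v)=\erf\sqrt{v/8}$. By optional stopping,
\[
\E\,\Psi(\langle M\rangle_T)\leq\erf\sqrt{v/8}+\Pr(\langle M\rangle_T>v).
\]
For $v>\tau I_*$ the last probability tends to zero uniformly in $u$, by Lemmas \ref{lem ergodic}(i) and \ref{lem bracket}. This proves the upper bound in \eqref{eq main}.

Lemmas \ref{lem ergodic}(ii) and \ref{lem track}, with a diagonal choice of $\delta\to0$, give feedback laws for which $\langle M\rangle_T\to\tau I_*$ in probability. The law of the continuous process $\Psi$ does not depend on $\hbar$. So $\Psi(\langle M\rangle_T)-\Psi(\tau I_*)\to0$ in probability, and \eqref{eq TV} gives the lower bound.

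The last assertion follows because $D_\hbar(T)$ is nondecreasing in $T$.
\end{proof}

The theorem also gives the worst error that can result from replacing quantum by classical mechanics in a feedback control problem with a bounded observable payoff.

\begin{corollary}
For a measurable payoff $\varphi(Y,u)\in[0,1]$ of the record and the applied force on $[0,T]$, let $\mathsf S^\qu(\varphi)$ and $\mathsf S^\cl(\varphi)$ be the suprema of its expectation over the feedback laws. Then
\[
\sup_\varphi|\mathsf S^\qu(\varphi)-\mathsf S^\cl(\varphi)|=D_\hbar(T).
\]
In particular this quantity has the limit \eqref{eq main}.
\end{corollary}

\begin{proof}
The inequality $\leq$ is immediate. Given a feedback law $u^*$ and an event $\Delta$, let $\varphi$ be the indicator that $Y\in\Delta$ and that $u=u^*(Y)$ at almost all times. For any other feedback law, the density of the record agrees with that for $u^*$ wherever the two forces agree. This follows from Lemma \ref{lem contraction}(ii), stopped when $\int_0^t|u-u^*|$ becomes positive. Hence $\mathsf S(\varphi)=\PP_{u^*}(\Delta)$ in both models.
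\end{proof}

\section{Application to a Trapped Particle}

Fix $x\in\R^d$. Choose orthonormal coordinates in which $\nabla^2V(x)$ is diagonal, with eigenvalues $\kappa_1,\dots,\kappa_d$. Define
\[
K_i(t)=\frac1{2\pi}\int_\R\frac{a\,\ee^{\ii\omega t}\,\dd\omega}{(\omega^2-\kappa_i)^2+ab},
\]
\begin{equation}\label{eq Ix}
I(x)=\frac1{96}\sum_{i,j,k}\big(\partial_i\partial_j\partial_kV(x)\big)^2\int_\R K_i(t)K_j(t)K_k(t)\,\dd t .
\end{equation}

\begin{theorem}\label{th trap}
Under the assumptions of Theorem \ref{th break}, let $u$ be the feedback \eqref{eq feedback} for the constant control $x^*=x$. If $\hbar\to0$ and $\hbar T\to\tau<\infty$, then
\[
\|\PP^\qu_u-\PP^\cl_u\|_{\mathrm{TV}}\longrightarrow\erf\sqrt{\tau I(x)/8}.
\]
Moreover, with constants depending only on $d,a,b,\kappa$,
\[
c\sup|\nabla^3V|^2\leq\sup_xI(x)\leq I_*\leq C\sup|\nabla^3V|^2 .
\]
In particular $I_*>0$ if and only if $V$ is not quadratic.
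\end{theorem}

\begin{proof}
We first show that $\E\,\mathcal I_T(x)/T\to I(x)$. By \eqref{eq compare} we may start from a stationary solution of \eqref{eq Riccati}. Put $r_i=\sqrt{\kappa_i^2+ab}$. Such a solution consists of the positive definite blocks
\[
a\Sigma_{qq}=\sqrt{2(r_i-\kappa_i)},\qquad a\Sigma_{qp}=r_i-\kappa_i,\qquad\Sigma_{pp}=r_i\Sigma_{qq}.
\]
The matrix $\bB(s-\bF)^{-1}\bC$ is then diagonal, with entries $(s^2+a\Sigma_{qq}s+r_i)^{-1}$. At $s=\ii\omega$ their squared moduli are $((\omega^2-\kappa_i)^2+ab)^{-1}$.

Let $S_t=\sqrt a\int_0^tg^\flat\cdot\dd W$, so that $\E\,\mathcal I_T(x)=\E S_T^2$. The polynomial $H=g+S$ solves
\[
\dd H=\mathcal FH\,\dd t+\sqrt a\,\nabla_\xi H\cdot\dd W
\]
with the additional source $\frac1{24}\nabla^3V(x)[\zeta^3]\dd t$. Without the source, the solution equal to $\ee^{\zeta\cdot v}$ at time $s$ takes at time $T$ the value
\[
\exp\Big(\lambda\cdot\bM(T,s)\bC v+v\cdot\Lambda_s-\tfrac12\E(v\cdot\Lambda_s)^2\Big),\qquad
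\Lambda_s=\sqrt a\int_s^T(\bB\bM(t,s)\bC)\tp\dd W_t .
\]
Differentiate three times in $v$ at $v=0$, put $\lambda=0$, and use Duhamel's formula. This gives
\[
S_T=\frac1{24}\int_0^T:\!\nabla^3V(x)[\Lambda_s^3]\!:\dd s ,
\]
where the colons denote the Wick product.

The components of $\Lambda$ are independent Gaussian processes. By Plancherel's theorem, the covariance of the $i$-th component at times $s,s'$ is $K_i(s-s')+O(\ee^{-c(2T-s-s')})$. Wick's formula has six pairings, and $6/24^2=1/96$. Hence $\E S_T^2/T\to I(x)$.

For the constant control, $\E[Z_i|\mathfrak A_{iL}]=\E\,\mathcal I_L(x)$. So \eqref{eq blocks} shows that $\mathcal I_T(x)/T\to I(x)$ in $L^1$. The first assertion follows from Lemma \ref{lem track}, formula \eqref{eq TV} and Theorem \ref{th filter}.

Each integral in \eqref{eq Ix} is a positive multiple of the value at zero of a convolution of three positive functions. It is therefore bounded below, uniformly for $|\kappa_i|\leq\kappa$. This gives the first inequality. The second follows from the definition of $I_*$. The third is \eqref{eq gbound} with $\bS_0=\mathbf I$.
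\end{proof}

For $d=1$ and $V''(x)=0$, put $\omega_0=(ab)^{1/4}$ and $s=\omega_0|t|/\sqrt2$. Then
\[
K(t)=\frac{a}{2\sqrt2\,\omega_0^3}\,\ee^{-s}(\cos s+\sin s),\qquad
\int_0^\infty\ee^{-3s}(\cos s+\sin s)^3\dd s=\frac35 .
\]
Thus $\int K^3=3a^3/(40\omega_0^{10})$. Substituting $a=4\eta b$ gives \eqref{eq example}.

\section{Discussion}

For the observed particle considered here, the two features of the linear Gaussian case have different lifetimes. The agreement with classical mechanics ends at times of order $1/\hbar$, with the error-function profile \eqref{eq main}. The description by finitely many coordinates survives for any power of $1/\hbar$, provided enough quasi-moments are kept.

The difference between the models enters through the cubic Moyal term \eqref{eq Moyal}. It creates a third quasi-moment of size $\sqrt\hbar$, which the observation passes down to the posterior mean. The record therefore gains information about this term at a rate of order $\hbar$. Feedback changes the coefficient of this rate but cannot change its order.

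The results have several limits. The parameters $a,b$ are fixed as $\hbar\to0$, all position coordinates are observed, and the initial state is Gaussian. The classical alternative is the single model \eqref{eq classical}, with the same potential and Gaussian noises, and we make no claim about other classical models. Finally, we have not determined for which potentials moving the particle improves on holding it at the best point, that is, when $I_*>\sup_xI(x)$.

\section{Appendix}

Here we prove Lemma \ref{lem contraction}. Constants in this section may depend on $\hbar$, $T$ and the bound of the feedback.

\subsection{A. Existence of the filters}

We use the usual regularity estimate for stochastic Schr\"odinger equations, as in \cite{MR}. Let $W$ be a $d$-dimensional Wiener process independent of $Y$, and consider
\begin{equation}\label{eq vector}
\dd\psi=G\psi\,\dd t+\tfrac{\sqrt a}2\,\psi\,q\cdot\dd Y+L\psi\cdot\dd W,\qquad
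G=G_0-\tfrac a8|q|^2-\tfrac12\sum_jL_j^*L_j .
\end{equation}
In the quantum case the space is $L^2(\R^d)$, and
\[
G_0=-\ii\big(\tfrac12|p|^2+V_\eps-u\cdot q\big),\qquad L=\ii\sqrt{b-a/4}\;q .
\]
The initial state is the average of $|\psi_0\rangle\langle\psi_0|$ over an independent Gaussian displacement of a Gaussian vector. In the classical case the space is $L^2(\R^{2d})$, $\psi_0=\sqrt{w_0}$, and
\[
G_0=-p\cdot\nabla_q+(\nabla V_\eps-u)\cdot\nabla_p,\qquad L=-\sqrt b\,\nabla_p .
\]

Let $\mathcal N\geq1$ be the harmonic oscillator on the relevant space. Consider $[G_0,\mathcal N^{2k}]$ and the double commutators of $\mathcal N^{2k}$ with $q_j$ and with $L_j$. By \eqref{eq V}, each is a finite sum of monomials of degree at most $4k$ in the coordinates and derivatives. The coefficients are bounded together with all their derivatives. Moving half of each monomial to the other side of the scalar product gives
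\[
2\operatorname{Re}\langle\mathcal N^k\psi,\mathcal N^kG\psi\rangle+\tfrac a4\|\mathcal N^kq\psi\|^2+\|\mathcal N^kL\psi\|^2\leq C_k\|\mathcal N^k\psi\|^2 .
\]
The Galerkin approximations defined by the spectral projections of $\mathcal N$ inherit this estimate. By linearity, a weak limit solves \eqref{eq vector} and satisfies $\E\int_0^T\|\mathcal N^k\psi\|^2\dd t<\infty$ for all $k$.

The coefficients of \eqref{eq vector} map the domain of $\mathcal N^{k+1}$ boundedly into that of $\mathcal N^k$. So $\psi$ is continuous in the Schwartz space, and $\E\sup_{t\leq T}\|\mathcal N^k\psi_t\|^2<\infty$. The process $\|\psi\|^2$ has no drift and an integrable supremum. It is therefore a martingale.

Now average $|\psi\rangle\langle\psi|$, respectively $\psi^2$, over $W$ and $\psi_0$. By It\^o's formula the result solves \eqref{eq Zakai} and has the properties stated in (i). In the classical case the It\^o--Wentzell formula shows that, along the volume-preserving Langevin flow, $\psi^2$ is multiplied by $\exp(\sqrt a\int q\cdot\dd Y-\frac a2\int|q|^2\dd t)$. The average is thus the unnormalized conditional density of \eqref{eq classical}.

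\subsection{B. The contraction estimate}

By localization and Fatou's lemma, we may assume that $\|r\|_\star$ and any finitely many Schwartz seminorms of $\delta$ are bounded up to $\theta$.

In the classical case, apply It\^o's formula to $\phi_s(\delta)=\sqrt{\delta^2+s^2}-s$, integrate over phase space and take expectations. The transport terms integrate to zero. The Laplacian gives a nonpositive term, and the source contributes at most $\|r\|_\star$. The It\^o correction $\frac a2|q|^2\delta^2\phi_s''(\delta)$ is dominated by $\frac a2|q|^2|\delta|$ and tends to zero as $s\to0$. This gives the estimate.

In the quantum case regard $\delta$ and $r$ as self-adjoint operators. Let $\chi_n=\chi(q/n)$, where $0\leq\chi\leq1$ is smooth, compactly supported and equal to one near the origin. Replace $q$ and the potential in the filtering equation by bounded functions that agree with them on the support of $\chi_n$. Then $\chi_n\delta\chi_n$ solves the modified equation with a source $r^n$. Only the kinetic energy fails to commute with $\chi_n$, so
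\[
\|r^n\|_\star\leq\|r\|_\star+C/n .
\]

In the interaction picture of the kinetic energy, the modified equation has bounded coefficients on the Hilbert--Schmidt space. Its unique solution is therefore $\int_0^t\Phi_{s,t}(r^n_s)\,\dd s$. Here $\Phi_{s,t}$ sends $|\psi_s\rangle\langle\psi_s|$ to the $W$-average of $|\psi_t\rangle\langle\psi_t|$, where $\psi$ solves the correspondingly modified equation \eqref{eq vector}.

This evolution is positive, so $\|\Phi_{s,t}(r^n_s)\|_\star\leq\operatorname{tr}\Phi_{s,t}(|r^n_s|)$. The right side is a martingale in $t$. Optional stopping gives
\[
\E_0\|\chi_n\delta_\theta\chi_n\|_\star\leq\E_0\int_0^\theta\|r^n_s\|_\star\,\dd s .
\]
Letting $n\to\infty$ proves (ii).

\end{document}
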